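# On dimension-free propagation of chaos for the entropic Wasserstein–Fisher–Rao gradient flow with bounded features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particle approximations of the Wasserstein–Fisher–Rao gradient flow for entropy-regularized optimization over probability measures on $\mathbb R^d$. The birth and death rates of this flow contain the logarithm of its own density, which is usually replaced by a kernel estimate. We construct a particle system without a kernel. It samples the density exactly, and estimates its logarithm without bias, by running a branching diffusion backward through the stored history of the mean field. We assume that the energy is a smooth function of the mean of a bounded regular feature map, that the reference potential is semiconvex, and that the initial density relative to the reference measure is bounded above and below. With $N$ particles and the mean field updated at intervals $\tau$, the error on bounded test functions is $O(N^{-1/2}+\tau)$ on bounded time intervals. For convex energies, with new particles drawn from the exact sampler, the bound is uniform in time. In these results neither the constants nor the expected size of the branching diffusion depend on the dimension, although our bounds grow at least exponentially in the inverse temperature. For the pure Fisher–Rao flow we obtain a pathwise bound over all times, also for non-convex energies when the flow converges to a nondegenerate local minimizer.

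## 1 INTRODUCTION

Fix a reference probability measure $\pi=e^{-U}dx$ on $\mathbb R^d$ and a temperature $\sigma>0$. This paper concerns the problem
$$\min_{m\in\mathcal P(\mathbb R^d)}V^\sigma(m),\qquad V^\sigma(m):=F(m)+\sigma\operatorname{KL}(m|\pi),\tag{1}$$
which models the training of wide two-layer neural networks. Write $m(f)=\int f\,dm$. Descent for (1) by transport together with birth and death is described by
$$\partial_t\mu_t=\alpha_t\nabla\cdot(\mu_t\nabla\bar a_t)-\beta_t\mu_t\big(\bar a_t-\mu_t(\bar a_t)\big),\qquad \bar a_t=\frac{\delta F}{\delta m}(\mu_t,\cdot)+\sigma\log\frac{\mu_t}{\pi},\tag{2}$$
where $\bar a_t$ matters only up to an additive constant. This is the Wasserstein–Fisher–Rao (WFR) gradient flow. It reduces to the Wasserstein flow for $\beta=0$ and to the Fisher–Rao flow for $\alpha=0$.

In the Wasserstein flow, Brownian motion accounts for the entropy, so particles never need to know their density. For convex $F$, propagation of chaos is known to hold uniformly in time under log-Sobolev and regularity assumptions (Suzuki et al., 2023; Nitanda, 2024; Chen et al., 2025). In the Fisher–Rao part, the killing rate contains $\log\mu_t(x)$, which has no meaning for an empirical measure.

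Lazić, Liu and Majka (2026) deal with this by convolving the measure with a kernel. For $\alpha=0$, on a compact domain and over a finite horizon, they give a propagation of chaos result without a rate, whose limit is the kernelized flow. They leave open the entropic WFR flow, particle systems based on killing and replication, and a full error analysis.

We address these three questions by changing the particle system. Once the mean field is given, a suitable multiple of $\mu_t/\pi$ solves a reaction-diffusion equation with reaction $-p\log p$. Its solution is the probability of an event for a branching diffusion. We arrange this diffusion so that the event is decided after a bounded amount of exploration on average, whatever the time and the dimension. The birth and death rates can then be realized exactly.

### 1.1 Contributions

All results hold under Assumption 1. Its main restrictions are bounded features and a two-sided bound on $\mu_0/\pi$.

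- In Section 2, we construct the branching representation and the particle system, and prove propagation of chaos toward the unsmoothed flow (2) at the Monte Carlo rate, with dimension-free constants. On bounded time intervals this holds without convexity, and for killing and replication within the population. For convex energies it is uniform in time, also in relative entropy, when new particles come from the exact sampler. No log-Sobolev inequality is assumed.
- In Section 3, we verify the assumptions for two-layer networks and bound the total optimization error in the convex case. For the pure Fisher–Rao flow we remove the kernel from the weighted system of Lazić et al. (2026). The resulting bound holds pathwise over all times if the energy is convex or the flow has a stable limit.
- In Section 4, we show that for Gaussian $\pi$ the system can be simulated exactly, with an expected number of vector operations that is independent of $d$.

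## 2 MAIN RESULTS

### 2.1 Preliminaries

Let $L=\Delta-\nabla U\cdot\nabla$, and let $\mathcal H$ be a separable Hilbert space. We consider
$$F(m)=R(m(h)),\qquad h:\mathbb R^d\to\mathcal H,\quad R:\mathcal H\to\mathbb R,$$
so that $\frac{\delta F}{\delta m}(m,x)=\langle\nabla R(m(h)),h(x)\rangle$.

**Assumption 1.** There is $B\ge1$ with the following properties.

1. $U$ is smooth, its derivatives of order at least two are bounded, and $\nabla^2U\ge-B\,I$.
2. $h$ is smooth with bounded derivatives. Moreover $|h|\le1$, $|Lh|\le B$, and $|\nabla\langle v,h\rangle|\le B|v|$ for all $v\in\mathcal H$.
3. $R$ is $C^2$. On the closed unit ball, $|\nabla R|\le B$, $\|\nabla^2R\|\le B$, and $\nabla^2R$ is $B$-Lipschitz.
4. $\mu_0\propto e^{\ell_0}\pi$, where $-B\le\ell_0\le0$ and $\ell_0$ is smooth with bounded derivatives.
5. $\alpha_t\in[0,B]$ and $\beta_t\in[0,1]$ are right-continuous and piecewise constant, and $\beta_t=1$ for $t\ge B$.

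Item 5 includes the WFR and Fisher–Rao flows. It also includes a Wasserstein phase followed by a Fisher–Rao phase, as proposed by Lazić et al. (2026).

Unless stated otherwise, **$C$ and $c$ denote positive constants that depend only on $\sigma$ and $B$**, and $C_T$ may also depend on $T$. The norm $\|\cdot\|_{TV}$ is the $L^1$ distance between densities. Set
$$\kappa=B^3+B,\qquad\Lambda=B+(2\kappa+1)(B+\sigma^{-1}),\qquad a_*=B+\sigma\Lambda,\qquad M=4(a_*+B^4)+32B^5/\sigma .$$

### 2.2 Mean-field dynamics and their branching representation

We first treat the mean field as an input.

**Definition 2.1.** An *environment* is a right-continuous path $\theta:[0,\infty)\to\mathcal H$ with $|\theta_t|\le B$ that is piecewise Lipschitz on bounded intervals. Put
$$\phi_t=\langle\theta_t,h\rangle,\qquad G_t=\alpha_t(\sigma L+\nabla\phi_t\cdot\nabla),\qquad k_t=\kappa-\alpha_tL\phi_t+\beta_t\phi_t\in[0,2\kappa].$$
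The *flow in the environment $\theta$* is the probability measure $\nu_t\propto p_t\pi$, where
$$\partial_tp_t=G_tp_t-k_tp_t-\beta_t\sigma\,p_t\log p_t,\qquad p_0=e^{\ell_0}.\tag{3}$$
We write $a_t=\phi_t+\sigma\log p_t$.

Equation (3) can be written as $\partial_tp=\alpha\,\pi^{-1}\nabla\cdot(\pi p\nabla a)-(\beta a+\kappa)p$. Hence $\nu_t$ solves (2) with $a_t$ in place of $\bar a_t$. We will compare $p_t$ with
$$\delta_t=e^{-y_t},\qquad\text{where}\quad y_t'=2\kappa+1-\beta_t\sigma y_t,\quad y_0=B.$$
Note that $c\le y_t\le\Lambda$.

**Theorem 2.2.** *Suppose Assumption 1 holds. In every environment, (3) has a unique solution with $\delta_t\le p_t\le1$. In particular $|a_t|\le a_*$.*

*Equation (2) has a unique piecewise classical solution for which $\log(\mu_t/\pi)$ is bounded on bounded time intervals. It is the flow in the environment $\bar\theta_t=\nabla R(\mu_t(h))$.*

Bars will always refer to this environment.

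**Definition 2.3 (Probe).** A *probe* started at $(t,x)$ moves backward in time from $t$ toward $0$, diffusing at time $s$ with generator $G_s$. At $(s,z)$ it does one of three things:

- at rate $k_s(z)/(1-\delta_s)$, it stops and returns $0$;
- at rate $(2\kappa+1-k_s(z))\,\delta_s/(1-\delta_s)$, it stops and returns $1$;
- for each $j\ge2$, at rate
$$r_j(s)=\beta_s\sigma\,\frac{(1-\delta_s)^{j-1}}{j(j-1)},$$
it stops and calls up to $j$ independent probes from $(s,z)$, one after another. It returns $1$ as soon as one of them does, and returns $0$ if none does.

If it reaches $(0,z)$, it returns $1$ with probability $(p_0(z)-\delta_0)/(1-\delta_0)$, and $0$ otherwise.

We use probes in two ways.

*The sampler.* Draw $Y\sim\pi$. Accept it with probability $\delta_t$. Failing that, accept it if a probe from $(t,Y)$ returns $1$. Repeat until a point is accepted.

*The estimator.* Draw $J\ge1$ with $\mathbb P(J=j)=(1-\delta_t)^j/(jy_t)$, and run $J$ independent probes from $(t,x)$. Put $\hat\ell_t(x)=-y_t$ if they all return $0$, and $\hat\ell_t(x)=0$ otherwise.

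**Theorem 2.4.** *Suppose Assumption 1 holds. For every environment, every $t\ge0$ and every $x$:*

1. *A probe from $(t,x)$ returns $1$ with probability $(p_t(x)-\delta_t)/(1-\delta_t)$.*
2. *Including all recursive calls, its total diffusion time has mean at most $e^\Lambda$, and its number of calls has mean at most $1+\sigma\Lambda e^\Lambda$.*
3. *The output of the sampler has law $\nu_t$. The estimator lies in $[-\Lambda,0]$ and has mean $\log p_t(x)$. Each uses at most $e^\Lambda$ probes on average.*

### 2.3 Interacting Particle Systems and Propagation of Chaos

Fix $N\ge1$ and $\tau\in(0,1]$. Let $X_0^1,\dots,X_0^N$ be independent with law $\mu_0$, and let $\mu_t^N$ be the empirical measure at time $t$. The particles generate their own environment:
$$\theta_t=\nabla R\big(\mu^N_{n\tau}(h)\big)\qquad\text{for }n\tau\le t<(n+1)\tau.\tag{4}$$
Between jumps they follow the mean-field Langevin dynamics
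$$dX_t^i=-\alpha_t\nabla(\phi_t+\sigma U)(X_t^i)\,dt+\sqrt{2\alpha_t\sigma}\,dW^i_t.\tag{5}$$
Each particle carries an independent Poisson clock of rate $2M$. When the clock of particle $i$ rings at time $t$, a parent $Y$ is chosen by one of two rules, fixed in advance:

- **(R)** *Replication:* $Y$ is the position of a uniformly chosen particle.
- **(E)** *Exact sampling:* $Y$ is the output of the sampler.

Particle $i$ is then killed and reborn at $Y$ with probability
$$\frac12-\frac{\beta_t}{2M}\big(\phi_t(Y)+\sigma\hat\ell_t(Y)\big).\tag{6}$$
All probes use fresh randomness and only the past values of (4). The system therefore requires no knowledge of $\mu_t$.

For non-convex energies, our long-time results need the following condition.

**Definition 2.5.** The solution of (2) has a *stable limit* if it converges weakly to a measure $m_\infty$ at which the second variation of $V^\sigma$ is coercive. That is, for some $\gamma>0$ and all $u\in L^2(m_\infty)$ with $m_\infty(u)=0$,
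$$\big\langle\nabla^2R(m_\infty(h))\,m_\infty(uh),\,m_\infty(uh)\big\rangle+\sigma\,m_\infty(u^2)\ge\gamma\,m_\infty(u^2).\tag{7}$$

The measure $m_\infty$ need not be a global minimizer. We measure the error by
$$\operatorname{Err}_t:=\sup_f\ \mathbb E\,|\mu_t^N(f)-\mu_t(f)|^2,$$
where the supremum is over measurable $f:\mathbb R^d\to\ell^2$ with $|f|\le1$. This covers bounded real observables and maximum mean discrepancies with bounded continuous kernels.

**Theorem 2.6.** *Suppose Assumption 1 holds, and let $\mu_t$ be the solution of (2).*

1. *Under either rule, without any convexity,*
$$\sup_{t\le T}\operatorname{Err}_t\le C_T\Big(\frac1N+\tau^2\Big).$$
2. *Under rule (E), if $R$ is convex, then*
$$\sup_{t\ge0}\operatorname{Err}_t\le C\Big(\frac1N+\tau^2\Big),$$
*and for every $1\le n\le N$,*
$$\sup_{t\ge0}\operatorname{KL}\big(\operatorname{Law}(X_t^1,\dots,X_t^n)\,\big|\,\mu_t^{\otimes n}\big)\le Cn\Big(\frac1N+\tau^2\Big).$$
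3. *Under rule (E), if the flow has a stable limit, then for all $t\ge0$, with constants that also depend on the flow,*
$$\operatorname{Err}_t\le C\Big(\frac1N+\tau^2+\frac t\tau\,e^{-cN^{1/3}}\Big).$$

*Remark 2.7.* The order $1/N$ for $\operatorname{Err}_t$ is attained at $t=0$. Part 2 cannot hold for rule (R) under the same assumptions: when $\alpha\equiv0$, repeated copying eventually places all particles at one point.

### 2.4 Discussion of related results in the literature

Birth-death dynamics were introduced by Rotskoff et al. (2019) for neural networks and by Lu et al. (2019) for sampling. Domingo-Enrich et al. (2020) treat propagation of chaos for WFR flows without entropy. For $F=0$, Lu et al. (2023) prove on the torus that a kernelized Fisher–Rao flow converges as the bandwidth vanishes. Also for $F=0$, Crucinio and Pathiraja (2025) prove consistency of a sequential Monte Carlo approximation of the WFR flow, with the step size and the number of steps held fixed. Their density estimate is the Gaussian mixture produced by the last Langevin step. Cao et al. (2026) and Borghi (2026) give quantitative results for other systems with branching or selection. The closest work is that of Lazić et al. (2026). Our class of energies is narrower than theirs, and we make no claim about their kernelized systems.

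Several of our tools are known. Branching representations of reaction-diffusion equations go back to McKean (1975); see An et al. (2023) for voting rules. The nonlinearity $p\log p$ is Neveu's branching mechanism, studied with spatial motion by Fleischmann and Sturm (2004). Henry-Labordère et al. (2019) and Hutzenthaler et al. (2020) develop Monte Carlo methods for high-dimensional semilinear equations. Our estimator is a Bernoulli factory in the sense of Keane and O'Brien (1994), and rule (R) is a Moran scheme (Del Moral and Miclo, 2000). The Lyapunov function in Appendix B is a modulated free energy, as in Bresch et al. (2019).

Three further ingredients lead to Theorem 2.6. Subtracting the floor $\delta_t$ makes the cost of a probe uniform in time. Lemma C.1 controls the sampling error although the environment depends on the same particles. Proposition B.1 shows that, under convexity or near a stable limit, the WFR flow forgets errors in its environment exponentially fast.

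## 3 ENTROPIC MEAN-FIELD PROBLEMS

### 3.1 Two-layer networks

Let $\mu_0=\pi$ be the standard Gaussian, and write $x=(b,w)\in\mathbb R\times\mathbb R^{d-1}$. Let $\mathcal D$ be the law of a data point $(z,y)$ with $|z|\le1$ and $|y|\le1$. Take
$$\mathcal H=L^2(\mathcal D),\qquad h(x)(z,y)=\tanh(b)\tanh(w\cdot z),\qquad R(u)=\tfrac12\|u-y\|_{\mathcal H}^2 .$$
Since $|\tanh''s|\le1$ and $|s\tanh's|\le\frac12$, we have $|Lh|\le3$. Items 1–4 of Assumption 1 hold with $B=3$, in every dimension and for every such data distribution, and $R$ is convex.

### 3.2 Convergence to the minimizer

Lazić et al. (2026) identify four sources of error: the finite horizon, the kernel, the number of particles and the time step. For our system the second is absent, and the other three add.

**Corollary 3.1.** *Suppose Assumption 1 holds and $R$ is convex. Let $m^*$ be the minimizer of (1). Under rule (E), for all $t\ge0$ and all measurable $f$ with $|f|\le1$,*
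$$\mathbb E\,|\mu_t^N(f)-m^*(f)|^2\le C\big(e^{-ct}+N^{-1}+\tau^2\big).$$

### 3.3 The pure Fisher–Rao flow without kernelization

Let $\alpha\equiv0$ and $\beta\equiv1$. Here probes are unnecessary, because the weight of a particle already records the density at its position. Draw $X^i$ independently from $\mu_0$ and keep them fixed. Let $\tilde\mu_t^N$ give mass $w_t^i/N$ to $X^i$, where $w_0^i=1$ and
$$\dot w_t^i=-w_t^i\Big(a_t^i-\frac1N\sum_jw_t^ja_t^j\Big),\qquad a_t^i=\frac{\delta F}{\delta m}(\tilde\mu_t^N,X^i)+\sigma\big(\log w_t^i+\ell_0(X^i)\big).\tag{8}$$
This is the weighted system of Lazić et al. (2026) with the kernel term replaced by the last bracket. For $F=0$ it is tempered importance sampling; compare Dai et al. (2016) and Crucinio and Pathiraja (2025).

**Theorem 3.2.** *Suppose Assumption 1 holds with $\alpha\equiv0$ and $\beta\equiv1$. If $R$ is convex, then for every measurable $f$ with $|f|\le1$,*
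$$\mathbb E\Big[\sup_{t\ge0}|\tilde\mu_t^N(f)-\mu_t(f)|^2\Big]\le\frac CN.$$
*The same holds for non-convex $R$ if the flow has a stable limit, with $C$ also depending on the flow.*

Thus (8) tracks a flow toward a non-global stable minimizer for all time. By contrast, interacting diffusions can lose propagation of chaos by escaping from a metastable well (Banerjee, 2026).

## 4 ALGORITHM CONSTRUCTION

> **Algorithm: kernel-free Wasserstein–Fisher–Rao descent**
>
> **Input:** $N$, $\tau$, a horizon $T$, and independent particles $X^i\sim\mu_0$.
>
> **Steps:** for each $n$ with $n\tau<T$:
> 1. Compute $\nabla R\big(N^{-1}\sum_ih(X^i)\big)$ and store it as the environment on $[n\tau,(n+1)\tau)$.
> 2. Move the particles over this interval by (5).
> 3. Whenever a clock rings, draw a parent $Y$ and the estimate $\hat\ell_t(Y)$, using the stored environment. Move that particle to $Y$ with probability (6).
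>
> **Output:** the empirical measures at the times $n\tau$.

For a Gaussian reference measure, the diffusions in this algorithm need no further discretization. Count as one *operation* the drawing of a random number or Gaussian vector, an arithmetic operation in $\mathbb R^d$ or $\mathcal H$, or one evaluation of an elementary function or of $h$, $\nabla\langle v,h\rangle$, $Lh$, $\ell_0$ or $\nabla R$.

**Proposition 4.1.** *Suppose Assumption 1 holds, $\pi$ is the standard Gaussian, and $\alpha,\beta$ change only at multiples of $\tau$. Then the algorithm can be simulated exactly with at most $CN(1+T)/\tau$ operations on average.*

In this setting, for convex $R$ and rule (E), root mean square accuracy $\varepsilon$ at every time costs $C\varepsilon^{-3}$ operations per unit time. The dimension enters only through the price of one operation.

*Remark 4.2.* The two-sided bound on $\mu_0/\pi$ is stronger than the usual one-sided warm start, and rule (E) requires samples from $\pi$. The bound $e^\Lambda$ is exponential in $1/\sigma$, and the other constants may be larger still. Our results show that (2) can be approximated with no smoothing bias and no loss from the dimension. They do not show that it is an efficient optimizer at low temperature.

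## References

An, J., Henderson, C., and Ryzhik, L. (2023). Voting models and semilinear parabolic equations. *Nonlinearity*, 36.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Banerjee, S. (2026). Metastability and sharp propagation-of-chaos thresholds for mean-field interacting diffusions on the circle. arXiv:2610.08755.

Beskos, A., Papaspiliopoulos, O., and Roberts, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 12.

Borghi, G. (2026). Convergence of replicator-mutator particle systems via bounded Wasserstein distance. arXiv:2611.24472.

Bresch, D., Jabin, P.-E., and Wang, Z. (2019). Modulated free energy and mean field limit. *Séminaire Laurent Schwartz*.

Cao, W., Ren, Z., and Tan, X. (2026). Quantitative weak propagation of chaos for McKean–Vlasov branching diffusion processes. arXiv:2601.08330.

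Chen, F., Ren, Z., and Wang, S. (2025). Uniform-in-time propagation of chaos for mean field Langevin dynamics. *Ann. Inst. Henri Poincaré Probab. Stat.*, 61.

Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. *Transactions on Machine Learning Research*.

Crucinio, F. R. and Pathiraja, S. (2025). Sequential Monte Carlo approximations of Wasserstein–Fisher–Rao gradient flows. arXiv:2506.05905.

Dai, B., He, N., Dai, H., and Song, L. (2016). Provable Bayesian inference via particle mirror descent. *AISTATS*.

Del Moral, P. and Miclo, L. (2000). A Moran particle system approximation of Feynman–Kac formulae. *Stochastic Process. Appl.*, 86.

Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Domingo-Enrich, C., Jelassi, S., Mensch, A., Rotskoff, G., and Bruna, J. (2020). A mean-field analysis of two-player zero-sum games. *NeurIPS*.

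Fleischmann, K. and Sturm, A. (2004). A super-stable motion with infinite mean branching. *Ann. Inst. Henri Poincaré Probab. Stat.*, 40.

Henry-Labordère, P., Oudjane, N., Tan, X., Touzi, N., and Warin, X. (2019). Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Ann. Inst. Henri Poincaré Probab. Stat.*, 55.

Hutzenthaler, M., Jentzen, A., Kruse, T., Nguyen, T. A., and von Wurstemberger, P. (2020). Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 476.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4.

Lazić, P., Liu, L., and Majka, M. B. (2026). On propagation of chaos for the Fisher-Rao gradient flow in entropic mean-field optimization. *AISTATS*. arXiv:2602.15094.

Lu, Y., Lu, J., and Nolen, J. (2019). Accelerating Langevin sampling with birth-death. arXiv:1905.09863.

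Lu, Y., Slepčev, D., and Wang, L. (2023). Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity*, 36.

McKean, H. P. (1975). Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.*, 28.

Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.

Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. *AISTATS*.

Rotskoff, G., Jelassi, S., Bruna, J., and Vanden-Eijnden, E. (2019). Neuron birth-death dynamics accelerates gradient descent and converges asymptotically. *ICML*.

Suzuki, T., Nitanda, A., and Wu, D. (2023). Uniform-in-time propagation of chaos for the mean field gradient Langevin dynamics. *ICLR*.

Wang, G. (1995). Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities. *Ann. Probab.*, 23.

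# Appendix

## A WELL-POSEDNESS AND THE BRANCHING REPRESENTATION

Let $P_u=e^{uL}$. The reverse local Poincaré inequality (Bakry et al., 2014, Theorem 4.7.2) and the bound $\nabla^2U\ge-BI$ give
$$|\nabla P_uf|^2\le\frac{B}{1-e^{-2Bu}}\,P_u(|f|^2)\le\Big(B+\frac1{2u}\Big)\|f\|_\infty^2.\tag{9}$$
By summing over components, this also holds for Hilbert-valued $f$, with the Hilbert–Schmidt norm on the left.

**Equation (3).** Between switching times, (3) is either a family of ordinary differential equations or a uniformly parabolic equation with Lipschitz drift and bounded potential. Its reaction term is smooth on $(0,\infty)$. The comparison principle therefore holds for classical sub- and supersolutions that are bounded away from $0$ and $\infty$ on bounded time intervals.

Since $0\le k\le2\kappa$, the constant $1$ is a supersolution and $\delta_t$ is a subsolution. Standard parabolic theory gives a unique solution between them. It is continuous, and it is $C^{1,2}$ between switching times.

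Duhamel's formula and (9) when $\alpha>0$, and differentiation of the equation when $\alpha=0$, show that $\nabla p$ is bounded on bounded time intervals. As $\pi$ is finite, this justifies the integrations by parts below: insert cutoffs whose gradients tend uniformly to zero. None of our constants depends on this gradient bound.

Write
$$\mathcal E_m(f,g)=\alpha_t\,m(\nabla f\cdot\nabla g)+\beta_t\operatorname{Cov}_m(f,g).$$
For smooth $f$ with $f$, $\nabla f$ and $Lf$ bounded,
$$\frac d{dt}\nu_t(f)=-\mathcal E_{\nu_t}(a_t,f)=\alpha_t\nu_t(\sigma Lf-\nabla\phi_t\cdot\nabla f)-\beta_t\operatorname{Cov}_{\nu_t}(a_t,f).\tag{10}$$
In particular, in every environment,
$$|\nu_t(h)-\nu_s(h)|\le C|t-s|.\tag{11}$$
The function $\ell=\log p$ solves
$$\partial_t\ell=\alpha\big(\sigma L\ell+\sigma|\nabla\ell|^2+\nabla\phi\cdot\nabla\ell\big)-k-\beta\sigma\ell.\tag{12}$$

**Lemma A.1.** *For any two environments $\theta$ and $\tilde\theta$,*
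$$\|\ell_t-\tilde\ell_t\|_\infty^2\le CI_t,\qquad I_t:=\int_0^te^{-\sigma(t-s)}|\theta_s-\tilde\theta_s|^2ds.$$

*Proof.* For $\varepsilon\in(0,1]$, put $v=(1-\varepsilon)\tilde\ell+b(t)$, where $b(0)=0$ and
$$b'=-\beta\sigma b+\frac{B^3}{4\varepsilon\sigma}|\theta-\tilde\theta|^2+(B^2+1)|\theta-\tilde\theta|.$$
Substitute $v$ into (12). The left side minus the right side equals
$$\alpha(1-\varepsilon)\big[\varepsilon\sigma|\nabla\tilde\ell|^2-\nabla(\phi-\tilde\phi)\cdot\nabla\tilde\ell\big]+(k-\tilde k)+\varepsilon\tilde k+b'+\beta\sigma b.$$
This is nonnegative by Young's inequality and $\tilde k\ge0$. Also $v_0\ge\ell_0$, since $\ell_0\le0$.

We have $\exp(-\sigma\int_s^t\beta)\le Ce^{-\sigma(t-s)}$, so comparison gives
$$\ell_t-\tilde\ell_t\le\varepsilon\Lambda+C\big(I_t/\varepsilon+\sqrt{I_t}\big).$$
Since $I_t\le C$, optimizing over $\varepsilon$ bounds the right side by $C\sqrt{I_t}$. Now exchange the two environments. ∎

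*Proof of Theorem 2.2.* The first assertion was shown above. Consider the map $\Psi(\theta)_t=\nabla R(\nu_t(h))$. By (11), it takes every environment to a $C$-Lipschitz one. By Lemma A.1,
$$|\Psi(\theta)_t-\Psi(\tilde\theta)_t|^2\le C\int_0^t|\theta_s-\tilde\theta_s|^2ds.$$
Picard iteration gives a unique fixed point, and its flow solves (2).

Conversely, take a solution of (2) in the stated class. Testing against $h$ shows that $\mu_t(h)$ is locally Lipschitz. The density $\mu_t/\pi$ solves (3) after multiplication by a function of time, whose logarithm is determined by a linear differential equation. Its environment is therefore a fixed point of $\Psi$. ∎

*Proof of Theorem 2.4.* **Part 1.** Write $1-p=(1-\delta)(1-q)$, so that $q=(p-\delta)/(1-\delta)\in[0,1]$. The function $H(p)=-p\log p$ has the expansion
$$H(p)=(1-p)-\sum_{j\ge2}\frac{(1-p)^j}{j(j-1)}.$$
It follows that
$$H(p)-(1-q)H(\delta)=\sum_{j\ge2}\frac{(1-\delta)^j}{j(j-1)}\big[1-(1-q)^j-q\big].$$
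Use $\delta'=-(2\kappa+1)\delta+\beta\sigma H(\delta)$ and $p=q+\delta(1-q)$ in (3) to obtain
$$\partial_tq=Gq-\frac{k}{1-\delta}\,q+\frac{(2\kappa+1-k)\delta}{1-\delta}(1-q)+\sum_{j\ge2}r_j\big[1-(1-q)^j-q\big].\tag{13}$$

Moreover $\sum_jjr_j=\beta\sigma y\le\sigma\Lambda$. So even the full branching tree is finite on $[0,t]$, and the reaction term in (13) is Lipschitz on $[0,1]$. By conditioning on the first event, the probability that a probe returns $1$ satisfies the Feynman–Kac integral form of (13). So does $q$, with the same initial value. Grönwall's lemma shows that they agree.

**Part 2.** The calls are explored one at a time, and a return value $1$ from any call ends the whole exploration. Whichever call is running, it returns $1$ at rate at least $e^{-\Lambda}$. The total diffusion time is therefore dominated by an exponential variable of mean $e^\Lambda$. Potential calls are created at mean rate $\sum_jjr_j\le\sigma\Lambda$ per unit of diffusion time, which gives the second bound.

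**Part 3.** The sampler accepts $Y$ with probability $p_t(Y)\ge e^{-\Lambda}$. For the estimator,
$$\mathbb E\,\hat\ell_t=-\sum_{j\ge1}\frac{(1-\delta_t)^j(1-q_t)^j}{j}=\log p_t,\qquad\mathbb EJ=\frac{1-\delta_t}{\delta_ty_t}\le e^\Lambda.\qquad∎$$

## B STABILITY WITH RESPECT TO THE ENVIRONMENT

Let $\theta$ be any environment, with flow $\nu$. Its failure to be self-consistent is measured by the *defect*
$$\xi_t=\theta_t-\nabla R(\nu_t(h)).$$
We will use the elementary bounds
$$\|\nu_t-\mu_t\|_{TV}\le C\|\ell_t-\bar\ell_t\|_\infty,\qquad|\theta_t-\bar\theta_t|\le|\xi_t|+B\|\nu_t-\mu_t\|_{TV}.\tag{14}$$

**Proposition B.1.**

(a) *Without any convexity, $\|\ell_t-\bar\ell_t\|_\infty^2\le C_T\int_0^t|\xi_s|^2ds$ for $t\le T$.*

(b) *If $R$ is convex, then for all $t\ge0$,*
$$\|\nu_t-\mu_t\|_{TV}^2\le C\int_0^te^{-c(t-s)}|\xi_s|^2ds.\tag{15}$$

(c) *If $\mu$ has a stable limit, there are $\eta,c,C>0$, depending on the flow $\mu$, such that (15) holds whenever $\sup_{s\le t}|\xi_s|\le\eta$.*

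*Proof.* Part (a) follows from Lemma A.1, (14) and Grönwall's lemma. We prove (b) and (c) in four steps.

**Step 1: the force along $\mu$ is square integrable in time.** Put
$$\omega_t=\operatorname{osc}\bar a_t+\alpha_t\|\nabla\bar a_t\|_{L^2(\mu_t)},$$
where $\operatorname{osc}=\sup-\inf$. We claim that
$$\int_0^\infty\omega_t^2\,dt\le C\qquad\text{and}\qquad\operatorname{osc}\bar a_t\to0.\tag{16}$$

The identity $\frac d{dt}V^\sigma(\mu_t)=-\mathcal E_{\mu_t}(\bar a_t,\bar a_t)$ gives
$$\int_0^\infty\mathcal E_{\mu_t}(\bar a_t,\bar a_t)\,dt\le(2+\sigma)B.$$
This controls the second term of $\omega$. By (10) and Cauchy–Schwarz, $|\bar\theta_t'|^2\le C\mathcal E_{\mu_t}(\bar a_t,\bar a_t)$. Hence $\int_0^\infty|\bar\theta_t'|^2dt\le C$.

For the first term, define
$$b_\pm'=-\sigma(\beta b_\pm+\kappa)\pm|\bar\theta'|,\qquad b_\pm(0)=\pm a_*.$$
At $(b_\pm-\bar\phi)/\sigma$, the right side of (12) equals $-\beta b_\pm-\kappa$, because the terms containing $\alpha$ cancel. These two functions are thus a supersolution and a subsolution, so $b_-\le\bar a\le b_+$. Consequently
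$$\operatorname{osc}\bar a_t\le Ce^{-\sigma t}+C\int_0^te^{-\sigma(t-s)}|\bar\theta_s'|\,ds,$$
and (16) follows.

**Step 2: a modulated free energy.** We suppress the time index. Put $z=\nu(h)$, $\bar z=\mu(h)$, $\rho=d\nu/d\mu$ and $\chi^2=\mu((\rho-1)^2)$. Then $|z-\bar z|\le\|\nu-\mu\|_{TV}\le\chi$. Since $|\log\rho|\le2\Lambda$, both $\operatorname{KL}(\nu|\mu)$ and $\nu((\rho^{-1}-1)^2)$ are comparable to $\chi^2$. Define
$$D=R(z)-R(\bar z)-\langle\nabla R(\bar z),z-\bar z\rangle+\sigma\operatorname{KL}(\nu|\mu),$$
so that $D\le C\chi^2$, and set
$$\psi=\langle\nabla R(z)-\nabla R(\bar z),h\rangle,\qquad\tilde\psi=\langle\nabla^2R(\bar z)(z-\bar z),h\rangle,\qquad g=\psi+\sigma\log\rho.$$

Up to an additive constant, $a=\bar a+g+\langle\xi,h\rangle$. Differentiation along the two flows gives
$$D'=-\mathcal E_\nu(a,g)+\mathcal E_\mu(\bar a,\tilde\psi+\sigma\rho)=-\mathcal E_\nu(g,g)-\mathcal E_\nu(\langle\xi,h\rangle,g)-\mathcal R,$$
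where
$$\mathcal R=\big[\mathcal E_\nu(\bar a,\psi)-\mathcal E_\mu(\bar a,\tilde\psi)\big]+\sigma\big[\mathcal E_\nu(\bar a,\log\rho)-\mathcal E_\mu(\bar a,\rho)\big].$$
To estimate $\mathcal R$, subtract a constant from $\bar a$ so that $\mu(\bar a)=0$.

*First bracket.* Pointwise we have
$$|\psi|+|\nabla\psi|\le C\chi,\qquad|\psi-\tilde\psi|+|\nabla(\psi-\tilde\psi)|\le C\chi^2.$$
The gradient part of the bracket is
$$\alpha\,\mu\Big(\nabla\bar a\cdot\big[(\rho-1)\nabla\psi+\nabla(\psi-\tilde\psi)\big]\Big),$$
whose absolute value is at most $C\omega\chi^2$. The covariance part is bounded in absolute value by
$$C\|\bar a\|_\infty\big(\|\nu-\mu\|_{TV}\|\psi\|_\infty+\|\psi-\tilde\psi\|_\infty\big)\le C\omega\chi^2.$$

*Second bracket.* The gradient terms cancel, because $\rho\nabla\log\rho=\nabla\rho$. What remains is $\beta$ times
$$\mu\big(\bar a\,(\rho\log\rho-\rho+1)\big)-\nu(\bar a)\operatorname{KL}(\nu|\mu).$$
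Its absolute value is at most $2\omega\operatorname{KL}(\nu|\mu)$.

Applying Young's inequality to the term with $\xi$, we obtain for $t\ge B$
$$D'\le-\tfrac12\operatorname{Var}_\nu(g)+C\omega\chi^2+C|\xi|^2.\tag{17}$$

**Step 3: coercivity.** Suppose that on an interval $[T_1,T_2]$ with $T_1\ge B$ we have
$$D\ge c\chi^2\qquad\text{and}\qquad(\nu-\mu)(g)\ge c\chi^2.\tag{18}$$
Since
$$(\nu-\mu)(g)=\operatorname{Cov}_\nu(g,1-\rho^{-1})\le C\chi\operatorname{Var}_\nu(g)^{1/2},$$
it follows that $\operatorname{Var}_\nu(g)\ge c\chi^2$. Then (17) and Young's inequality yield
$$D'\le(-c+C\omega^2)D+C|\xi|^2.$$
Integrate using (16), and use part (a) on $[0,T_1]$. This proves (15) on $[0,T_2]$, with constants that depend on $T_1$ but not on $T_2$.

We have
$$(\nu-\mu)(g)=\langle\nabla R(z)-\nabla R(\bar z),z-\bar z\rangle+\sigma\operatorname{KL}(\nu|\mu)+\sigma\operatorname{KL}(\mu|\nu).$$
For convex $R$, both inequalities in (18) therefore hold at all times. Taking $T_1=B$ proves (b).

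**Step 4: a stable limit.** Here $\bar\theta_t$ converges. Together with $\operatorname{osc}\bar a_t\to0$, this gives $\|\log(\mu_t/m_\infty)\|_\infty\to0$.

Suppose that $|\log(\mu/m_\infty)|\le\varepsilon$ and $|\log\rho|\le\varepsilon$ everywhere, and put $u=d(\nu-\mu)/dm_\infty$. By Taylor's formula, both $2D$ and $(\nu-\mu)(g)$ differ from the left side of (7) by at most $C\varepsilon\,m_\infty(u^2)$. Fix $\varepsilon$ small enough that (18) follows. Then fix $T_1\ge B$ such that $\|\log(\mu_s/m_\infty)\|_\infty\le\varepsilon$ for $s\ge T_1$.

Let $\sup_{s\le t}|\xi_s|\le\eta$, and let $T_2$ be the minimum of $t$ and the first time at which $\|\log\rho\|_\infty=\varepsilon$. By part (a) and Step 3, (15) holds on $[0,T_2]$. By (14) and Lemma A.1, $\|\log\rho\|_\infty\le C\eta$ on that interval. If $\eta$ is so small that $C\eta<\varepsilon$, then $T_2=t$. This proves (c). ∎

## C PROPAGATION OF CHAOS FOR THE INTERACTING PARTICLE SYSTEM

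From now on $\theta$ is the random environment (4), and $\nu$ is its flow. Both are adapted, and $\nu$ is continuous in time. By Theorem 2.4 and (6), conditionally on the past, each particle jumps into $dy$ at rate
$$(M-\beta_ta_t(y))\,\nu_t(dy)\ \text{ under (E)},\qquad(M-\beta_ta_t(y))\,\mu^N_{t-}(dy)\ \text{ under (R)}.\tag{19}$$

Put $\zeta_t=\mu_t^N-\nu_t$. For even $r\ge2$, define
$$Z_r(t)=\sup_{s\le t}\ \sup_f\|\zeta_s(f)\|_{L^r(\mathbb P)}\le2,$$
where $f$ runs over deterministic measurable functions into $\ell^2$ with $|f|\le1$. Every separable Hilbert space embeds isometrically in $\ell^2$, so $Z_r$ also controls tensor-valued test functions. This is what allows the estimate below to close. By (4) and (11),
$$|\xi_t|\le B|\zeta_{n\tau}(h)|+C\tau\qquad\text{for }n\tau\le t<(n+1)\tau.\tag{20}$$

**Lemma C.1.** *Under rule (E), $Z_r(t)\le Cr^{3/2}N^{-1/2}$ for all $t\ge0$. Under rule (R), $Z_2(T)\le C_T(N^{-1/2}+\tau)$.*

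*Proof.* Fix $t$. By approximation in $L^r(\mathbb E\mu_t^N+\mathbb E\nu_t)$, we may assume that $f$ is smooth, compactly supported, and has finitely many components. Let $\lambda=M$ under (E) and $\lambda=0$ under (R). Set
$$A_s=\int_s^t\alpha_u\,du,\qquad f_s=e^{-\lambda(t-s)}P_{\sigma A_s}f.$$
Itô's formula, (10) and (19) give
$$\zeta_t(f)=\zeta_0(f_0)+\mathcal M_t-\int_0^t\alpha_s\,\zeta_s(\nabla\phi_s\cdot\nabla f_s)\,ds+\int_0^t\beta_s\mathcal J_s\,ds,\tag{21}$$
where $\mathcal M$ is a martingale and
$$\mathcal J_s=\begin{cases}\nu_s(a_s)\,\zeta_s(f_s)&\text{under (E)},\\ \operatorname{Cov}_{\nu_s}(a_s,f_s)-\operatorname{Cov}_{\mu_s^N}(a_s,f_s)&\text{under (R)}.\end{cases}$$

**The noise.** The quadratic variation satisfies $[\mathcal M]_t\le N^{-2}\sum_iQ_t^i$, where
$$Q_u^i=2\sigma\int_0^u\alpha_s|\nabla f_s(X_s^i)|^2ds+4\sum_{s\le u:\ \text{clock }i\text{ rings}}e^{-2\lambda(t-s)}.$$
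The drift of $|f_s(X_s^i)|^2$, including the compensator of the jumps, is at least
$$2\alpha\sigma|\nabla f_s|^2-2\alpha B^2|f_s||\nabla f_s|-2M|f_s|^2\ \ge\ \alpha\sigma|\nabla f_s|^2-Ce^{-2\lambda(t-s)}.$$
Since $|f_s|\le1$, we deduce that $\mathbb E[Q_t^i-Q_{S-}^i\mid\mathcal F_S]\le K$ for every stopping time $S\le t$. Here $K=C$ under (E), and $K=C(1+t)$ under (R).

The energy inequality (Dellacherie and Meyer, 1982, Chapter VI) turns this into $\mathbb E(Q_t^i)^n\le n!\,K^n$. Burkholder's inequality for Hilbert-valued martingales (Wang, 1995) states that $\|\mathcal M_t\|_{L^r}\le(r-1)\|[\mathcal M]_t^{1/2}\|_{L^r}$. It also applies to $\zeta_0(f_0)$, which is a sum of $N$ independent centered terms of size at most $2/N$. Hence
$$\|\zeta_0(f_0)+\mathcal M_t\|_{L^r}\le Cr^{3/2}\sqrt{K/N}.\tag{22}$$

**The transport term.** The function $\nabla\phi_s\cdot\nabla f_s$ is random. However, it is the contraction of $\theta_s$ with the deterministic tensor-valued function
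$$\Gamma_s=\sum_{l=1}^d\partial_lh\otimes\partial_lf_s.$$
Assumption 1 gives $|\Gamma_s|\le B|\nabla f_s|$, and pathwise $|\zeta_s(\nabla\phi_s\cdot\nabla f_s)|\le B|\zeta_s(\Gamma_s)|$. By (9),
$$\|\zeta_s(\nabla\phi_s\cdot\nabla f_s)\|_{L^r}\le B^2e^{-\lambda(t-s)}\big(\sqrt B+(2\sigma A_s)^{-1/2}\big)Z_r(s).\tag{23}$$
Since $t-s\ge A_s/B$, for every $\Upsilon>0$ we also have
$$\int_0^te^{-\Upsilon(t-s)}\alpha_sA_s^{-1/2}\,ds\le2\sqrt{B/\Upsilon},\tag{24}$$
where the integrand is zero if $\alpha_s=0$.

**Rule (E).** Here $\|\mathcal J_s\|_{L^r}\le a_*e^{-M(t-s)}Z_r(s)$. Combining (21)–(24) gives
$$Z_r(t)\le\frac{Cr^{3/2}}{\sqrt N}+\Big(\frac{a_*+B^4}M+\sqrt{\frac{2B^5}{\sigma M}}\Big)Z_r(t).$$
The bracket is at most $1/2$ by the choice of $M$. This proves the first claim.

**Rule (R).** Replacing $a_s$ by the deterministic function $\bar a_s$ changes $\mathcal J_s$ by at most $4\|a_s-\bar a_s\|_\infty$. After the replacement, $\mathcal J_s$ becomes
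$$-\zeta_s(\bar a_sf_s)+\mu_s^N(\bar a_s)\zeta_s(f_s)+\zeta_s(\bar a_s)\nu_s(f_s),$$
whose $L^2$ norm is at most $3a_*Z_2(s)$. By Proposition B.1(a), (14) and (20), the $L^2$ norm of $\|a_s-\bar a_s\|_\infty$ is at most $C_T(Z_2(s)+\tau)$. Thus, for $t\le T$,
$$\sup_f\|\zeta_t(f)\|_{L^2}\le C_T(N^{-1/2}+\tau)+C_T\int_0^t\big(1+\alpha_sA_s^{-1/2}\big)Z_2(s)\,ds.$$
Multiply by $e^{-\Upsilon t}$ and take the supremum over $t\le T$. The left side becomes $\sup_{t\le T}e^{-\Upsilon t}Z_2(t)$. By (24), it absorbs the integral once $\Upsilon$ is large in terms of $C_T$. ∎

*Proof of Theorem 2.6.* For $|f|\le1$,
$$|\mu_t^N(f)-\mu_t(f)|\le|\zeta_t(f)|+\|\nu_t-\mu_t\|_{TV}.$$
Proposition B.1 applies to each realization of the environment. Its parts (a) and (b), together with (14), (20) and Lemma C.1, give part 1 and the first bound of part 2.

For part 3, we may assume that the term $C\tau$ in (20) is at most $\eta/2$, since otherwise the claim is trivial. Apply Markov's inequality with $r$ of order $N^{1/3}$, and a union bound over the times $n\tau\le t$. This gives
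$$\mathbb P\Big(\sup_{s\le t}|\xi_s|>\eta\Big)\le C(1+t/\tau)e^{-cN^{1/3}}.$$
Outside this event use Proposition B.1(c). On it use $\|\nu_t-\mu_t\|_{TV}\le2$.

**The entropy bound in part 2.** Put $\Delta_s=|\theta_s-\bar\theta_s|^2+\|\ell_s-\bar\ell_s\|_\infty^2$. The estimates above and Lemma A.1 show that
$$\sup_{s\ge0}\mathbb E\Delta_s\le C(N^{-1}+\tau^2).\tag{25}$$

By a *mean-field particle* we mean a process that follows (5) with $\bar\phi$ in place of $\phi$, and jumps into $dy$ at rate $(M-\beta\bar a(y))\mu_s(dy)$. By (10), $\mu$ solves its linear forward equation. This is a Fokker–Planck equation with Lipschitz drift, spatially constant killing and a prescribed source, so its solution is unique. A mean-field particle started at time $s$ with law $\mu_s$ therefore has law $\mu_t$ at time $t$.

Split the jump rate in (19) as
$$\tfrac M2\,\nu_s(dy)+\big(\tfrac M2-\beta_sa_s(y)\big)\nu_s(dy),$$
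and note that the last bracket lies in $[M/4,3M/4]$. Jumps of the first kind can be driven by independent Poisson clocks of rate $M/2$. Fix $t$, and let $T_i$ be the last ring of the $i$-th such clock before $t$, with $T_i=0$ if there is none.

Condition on these clocks and define a comparison system as follows. Particle $i$ obeys the original rules before $T_i$. At $T_i$ it is drawn independently from $\mu_{T_i}$; if $T_i=0$, this is its initial draw. Afterwards it is a mean-field particle with $M/2$ in place of $M$. The preceding paragraph applies equally with this rate. Hence, in the comparison system, the positions at time $t$ have law $\mu_t^{\otimes N}$ for every realization of the clocks.

The two systems differ only in the draws at the times $T_i$, and in the drift and jump rate of particle $i$ after $T_i$. The drift difference is $\alpha_s\nabla(\phi_s-\bar\phi_s)$. The logarithm of the ratio of the jump rates is bounded by $C\sqrt{\Delta_s}$, and $\Delta_s\le C$. Girsanov's theorem for jump diffusions and the data processing inequality give
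$$\operatorname{KL}\big(\operatorname{Law}(X_t^1,\dots,X_t^N)\,|\,\mu_t^{\otimes N}\big)\le\sum_{i=1}^N\mathbb E\Big[\operatorname{KL}(\nu_{T_i}|\mu_{T_i})+C\int_{T_i}^t\Delta_s\,ds\Big].$$

The absence of a ring in $(s,t]$ is independent of the past at time $s$ and has probability $e^{-M(t-s)/2}$. Also $\nu$ is predictable, $\nu_0=\mu_0$, and $\operatorname{KL}(\nu_s|\mu_s)\le C\Delta_s$. By (25), the right side is therefore at most
$$CN\int_0^te^{-M(t-s)/2}\,\mathbb E\Delta_s\,ds\le C(1+N\tau^2).$$
The particles are exchangeable, and relative entropy with respect to a product measure is superadditive. The entropy of an $n$-particle marginal is thus at most $\lfloor N/n\rfloor^{-1}\le2n/N$ times this bound. ∎

## D PROOFS FOR SECTIONS 3 AND 4

*Proof of Corollary 3.1.* The minimizer exists because $F$ is bounded and weakly continuous and the entropy has compact sublevel sets. It is unique by strict convexity. For convex $F$ we have (Nitanda et al., 2022; Chizat, 2022)
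$$\sigma\operatorname{KL}(m|m^*)\le V^\sigma(m)-V^\sigma(m^*)\le\sigma\operatorname{KL}(m|\hat m),\qquad\hat m\propto\pi\exp\Big(-\frac1\sigma\frac{\delta F}{\delta m}(m,\cdot)\Big).$$
Since $|\bar a_t|\le a_*$,
$$\operatorname{KL}(\mu_t|\hat\mu_t)=\log\mu_t\big(e^{-(\bar a_t-\mu_t(\bar a_t))/\sigma}\big)\le C\operatorname{Var}_{\mu_t}(\bar a_t).$$
For $t\ge B$ we have $\frac d{dt}V^\sigma(\mu_t)\le-\operatorname{Var}_{\mu_t}(\bar a_t)$, so the energy gap is at most $Ce^{-ct}$. Conclude with Pinsker's inequality and Theorem 2.6. ∎

*Proof of Theorem 3.2.* Consider the system
$$\dot z^i=-\sigma z^i-\langle\theta_t,h(X^i)\rangle,\qquad z_0^i=\ell_0(X^i),$$
where $\theta_t=\nabla R(\tilde\mu_t^N(h))$ and the weights $w^i\propto e^{z^i-\ell_0(X^i)}$ are normalized to sum to $N$. It is equivalent to (8). It has a unique global solution, because its right side is locally Lipschitz with linear growth.

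Let $\nu$ be the flow in the environment $\theta$, and put
$$\mathsf h=(h,\ell_0),\qquad v_t=-\Big(\int_0^te^{-\sigma(t-s)}\theta_s\,ds,\ 1-e^{-\sigma t}\Big),\qquad E_t=e^{\langle v_t,\mathsf h\rangle}.$$
Solving the linear equations for $z^i$ and for $\log p$ gives
$$\tilde\mu_t^N(f)=\frac{\tilde\mu_0^N(fE_t)}{\tilde\mu_0^N(E_t)},\qquad\nu_t(f)=\frac{\mu_0(fE_t)}{\mu_0(E_t)}.$$

We have $|v_t|\le v_*:=1+B/\sigma$ and $|\mathsf h|\le2B$. Expanding the exponential shows that, for Hilbert-valued $f$ with $|f|\le1$,
$$\sup_{t\ge0}|(\tilde\mu_0^N-\mu_0)(fE_t)|\le\Xi(f):=\sum_{n\ge0}\frac{v_*^n}{n!}\big|(\tilde\mu_0^N-\mu_0)(f\otimes\mathsf h^{\otimes n})\big|.$$
By independence of the $X^i$, $\|\Xi(f)\|_{L^2}\le e^{2Bv_*}N^{-1/2}$. Since $c\le E_t\le C$, it follows that
$$\sup_t|\tilde\mu_t^N(f)-\nu_t(f)|\le C\big(\Xi(f)+\Xi(1)\big).$$

Taking $f=h$ shows that $\xi^*:=\sup_t|\xi_t|$ satisfies $\|\xi^*\|_{L^2}\le CN^{-1/2}$. For convex $R$, (15) gives $\sup_t\|\nu_t-\mu_t\|_{TV}\le C\xi^*$. For a stable limit, the same bound holds when $\xi^*\le\eta$. When $\xi^*>\eta$, we use $\|\nu_t-\mu_t\|_{TV}\le2\le2\xi^*/\eta$. The theorem follows. ∎

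*Proof of Proposition 4.1.* The initial particles are obtained by rejection from $\pi$, with acceptance probability at least $e^{-B}$. All clocks have rates at most $C$ and can be generated by thinning. Cut the paths of particles and probes at the multiples of $\tau$ and at the proposed clock times at which their positions are needed. By Theorem 2.4, the expected number of pieces is at most $CN(1+T)/\tau$.

Each piece has some length $s\le1$ and a time-independent generator $\alpha(\sigma L\pm\nabla\phi\cdot\nabla)$. Its density with respect to the Ornstein–Uhlenbeck process with generator $\alpha\sigma L$ is
$$\exp\Big(\pm\frac{\phi(X_s)-\phi(X_0)}{2\sigma}-\int_0^s\Phi(X_u)\,du\Big),\qquad\Phi=\alpha\Big(\pm\frac{L\phi}2+\frac{|\nabla\phi|^2}{4\sigma}\Big).$$
Here $|\Phi|\le\Phi_*:=B^3+B^5/\sigma$.

We apply the rejection method of Beskos et al. (2006). Draw a unit Poisson process on $[0,s]\times[0,2\Phi_*]$. Sample the Ornstein–Uhlenbeck path at the times of its points and at $s$. Reject the path if a point lies below the graph of $u\mapsto\Phi(X_u)+\Phi_*$. Otherwise accept it with probability
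$$\exp\Big(\pm\frac{\phi(X_s)-\phi(X_0)}{2\sigma}-\frac B\sigma\Big).$$
Given the path, the acceptance probability is $e^{-B/\sigma-s\Phi_*}$ times the density above. Accepted endpoints therefore have the correct law, and each piece costs at most $C$ operations on average. ∎
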